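# The Memory Cost of the Forward-Backward Method on Bottom-up Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We determine how many reads of the observations a program with limited memory needs in order to smooth a hidden causal Markov field on a bottom-up tree with $v$ points, the numbers of states and of predecessors being bounded. With $M\ge\log^2v$ real registers, the worst-case cost on each individual tree is given, up to a constant factor, by an explicit function of its shape. On the complete quadtree it has order $v\log v/\log(2+M/\log v)$ for $C\log v\le M\le v$, with leading constant $1$ when $M/\log v\to\infty$ and $M=v^{o(1)}$. The quadtree lower bound also holds for arbitrary randomized programs with $M$ bits which find, at every leaf, the posterior probabilities within $v^{-8}$ or the exact most probable state. For these programs it uses fixed positive fields with eight states, and observations drawn from the field itself.*

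## I. Introduction

On a hidden Markov chain, Baum's method [3] obtains the posterior law of every state from two recursions which do not interact. Ronse [17, Theorem 21] extended it to trees ordered from the leaves to the root (see also [13]). There the backward quantity at a point involves the forward quantities at its siblings. If all of these are stored, time and memory are both linear. We ask how much of this memory can be saved, and at what price.

Two ways of saving memory are known. One keeps a few checkpoints and recomputes the rest [4,8,9,15]. Recursive conditioning [6] offers a related exchange on general networks. The other, for chains with invertible matrices, undoes a recursion step by step, in linear time and constant memory [12]. Optimality results such as [15] compare checkpointing schedules with each other, and the second method shows that an algorithm of another kind can beat them all. For queries on trees there are lower bounds on the number of sequential scans [10], but they do not allow unrestricted random access. We know of no published superlinear lower bound for unrestricted smoothing algorithms on trees with a fixed number of states.

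We prove such bounds, together with matching upper bounds. The observations are read-only, the answers are write-only, and both may be handled in any order. The numbers of states and of predecessors are bounded.

— With $M\ge\log^2v$ real registers, the optimal worst-case cost on **every** tree $V$ has the order of a quantity $\Phi_M(V)$, which counts the scales at which the tree branches.

— On the complete quadtree, with $C\log v\le M\le v$ real registers, the optimal number of reads has the order of
$$G(v,M)=\frac{v\log v}{\log(2+M/\log v)}.$$
It is $(1+o(1))G$ when $M/\log v\to\infty$ and $M=v^{o(1)}$. Thus linear time requires memory $v^{\Omega(1)}$, and logarithmic memory requires time $\Omega(v\log v)$.

— The same quadtree lower bound holds for randomized programs with $M$ bits, on typical observations of two particular fields. For the first, the task is to find the posterior probabilities at the leaves within $v^{-8}$. For the second, it is to find the most probable state of each leaf, as in the "global method" of [17].

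Like Borodin and Cook [5] (see also [2,19]), we use a union bound over the contents of the memory. Their method cuts a computation into stages and limits the output of each stage. We count instead, from one instant until the end, the answers which do not follow from what has been read *and written* since that instant. These counts add up over all scales of the tree.

Chapter II describes the programs and the two fields, and bounds the number of such answers. Chapter III derives the tradeoffs.

## II. Programs, fields and surprises

### II.1. Trees and programs

We follow the notation of [17]. The set $V$ is a bottom-up tree with $v$ points. The predecessors (children) of $x$ form the set $P(x)$, of size at most $u$. The subtree $BE(x)$ consists of all $z\le x$, and we put $|x|=|BE(x)|$. We write $d(x)$ for the distance from $x$ to the root, and $x\vee z$ for the least point $w$ with $w\ge x$ and $w\ge z$. The *quadtree* of height $h$ is the complete tree with $u=4$ and $4^h$ leaves. Logarithms have base 2 unless indicated.

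The field has $c$ states, transitions $\mathbf p(\lambda_x/\lambda_{P(x)})$ and memoryless observations $\xi_x$. By [17, Theorem 21], $\mathbf p(\xi_V,\lambda_x)=\mathcal F(x;\lambda_x)\mathcal B(x;\lambda_x)$. Here $\mathcal B=1$ at the root, and
$$\mathcal F(x;\lambda_x)=\mathbf p(\xi_x/\lambda_x)\sum_\phi\mathbf p(\lambda_x/\phi)\prod_{y\in P(x)}\mathcal F(y;\phi_y),\tag{1}$$
$$\mathcal B(y;\lambda_y)=\sum_{\lambda_x}\ \sum_{\phi:\,\phi_y=\lambda_y}\mathcal B(x;\lambda_x)\,\mathbf p(\xi_x/\lambda_x)\,\mathbf p(\lambda_x/\phi)\prod_{y'\in P(x)-\{y\}}\mathcal F(y';\phi_{y'}),\tag{2}$$
where $\phi$ ranges over the configurations for $P(x)$, and $y\in P(x)$ in (2).

A program may depend arbitrarily on the tree and on the field. *Reading* $x$ gives it $\xi_x$ and the numbers $\mathbf p(\xi_x/\lambda_x)$. It *writes* each required answer once and cannot read it back. We consider two kinds of programs.

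A *real program* has $M$ real registers. It uses constants, the four arithmetic operations and comparisons, and it stops within a bounded number of instructions. It *smooths* the field if for every $x$ it writes a positive multiple of the vector $\mathbf p(\xi_V,\lambda_x)$.

A *bit program* has a memory of $M$ bits and performs a sequence of reads and writes. Each action is an arbitrary function of the memory, of the number of previous actions, and of a random string of unlimited length. The new memory content is an arbitrary function of these data and of the value read.

### II.2. Two fields with eight states

In both fields a state is a triple of signs $(\sigma_x,\alpha_x,\beta_x)$. The sign $\sigma_x$ is uniform, whatever the states of the predecessors.

At each point we observe a number $m_x$ with likelihood $(1+m_x\sigma_x)/2$. For real programs this is a density on $(-1,1)$, and for bit programs it is a probability on $\{-\frac12,\frac12\}$. The root emits in addition a sign $s$, with probability $(1+s\beta_{\rm root}/2)/2$.

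Thus $m=(m_x)$ is uniformly distributed. Conditioning on $m$ alone changes the mean of each $\sigma_x$ to $m_x$ and leaves the other transition rules as they are.

**Field I** is defined on any tree. Put $\theta=(u+1)^{-3}$. If $P(w)=\{y_1,\dots,y_k\}$, set $X_0=\sigma_w$ and $X_i=\alpha_{y_i}$. The signs $\alpha_w$ and $\beta_w$ are drawn independently, with respective means
$$\theta\sum_{i=0}^kX_i\qquad\text{and}\qquad\theta\Big(\sum_{i=1}^k\beta_{y_i}+\sum_{0\le i<j\le k}(i+j)X_iX_j\Big).$$
Both means lie in $[-\frac12,\frac12]$, since $u+u^2(u+1)/2\le(u+1)^3/2$. Every transition probability is therefore at least $1/32$.

Call $\{w\}$ part $0$ of $w$, and $BE(y_i)$ its part $i$. Distinct points $x,z$ lie in different parts $i,j$ of $x\vee z$. We define
$$\kappa(x,z)=(i+j)\,\theta^{-d(x\vee z)},\qquad a_z=\theta^{d(z)}m_z,$$
$$L_x=\sum_{z\ne x}\kappa(x,z)\,a_z.\tag{3}$$

**Lemma 1.** *In Field I, let $Q=\theta\sum_{\{x,z\}}\kappa(x,z)a_xa_z$ and $Z=1+sQ/2$. Then $|Q|\le\frac12$. The posterior mean of $\sigma_x$ is*
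$$f_x=m_x+\frac{s(1-m_x^2)}{2Z}\,\theta^{d(x)+1}L_x,\tag{4}$$
*and it is strictly increasing in $m_x$.*

**Proof.** Given $m$, the variables $X_i$ at $w$ are independent. By induction, $X_i$ has mean $\theta^{-d(w)}\sum a_z$, the sum being over part $i$. The quadratic term at $w$ enters the mean of $\beta_{\rm root}$ with the factor $\theta^{d(w)+1}$. This mean is therefore $Q$, and so $|Q|\le\frac12$.

It follows that $Z$ is the prior expectation of $(1+s\beta_{\rm root}/2)\prod_z(1+m_z\sigma_z)$. Write $Z=A+m_xB$, with $A$ and $B$ not involving $m_x$. As $\sigma_x^2=1$,
$$f_x=\frac{B+m_xA}{A+m_xB}=m_x+(1-m_x^2)\frac BZ.$$
(This is the usual expression of a marginal through a derivative [7].) Now $B=\frac s2\theta^{d(x)+1}L_x$, which gives (4). Monotonicity follows from $|B|\le\frac14<\frac34\le A$. ∎

**Field II** is defined on the quadtree. The sign $\alpha_w$ has mean $\frac12\sigma_w\prod_{y\in P(w)}\alpha_y$. Given $\alpha_w$, the sign $\beta_w$ has mean $\frac18\alpha_w\sum_{y\in P(w)}\beta_y$. Again every transition probability is at least $1/32$.

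Here we work modulo 2. We write $m_z=(-1)^{a_z}/2$, put $\kappa(x,z)=d(x\vee z)+1$, and define $L_x$ by (3).

**Lemma 2.** *In Field II, each leaf $x$ has a unique most probable state given the observations. In that state $\beta_x=s(-1)^{ha_x+L_x}$.*

**Proof.** Given $\beta_x$ and all the signs $\sigma$ and $\alpha$, the mean of $\beta_{\rm root}$ is $8^{-h}\beta_x\prod_{w>x}\alpha_w$. We can write $\alpha_w=\prod_{z\le w}\sigma_z\zeta_z$, where the $\zeta_z$ are independent noise signs of mean $\frac12$. Hence
$$\prod_{w>x}\alpha_w=\alpha_x^h\prod_{z\ne x}(\sigma_z\zeta_z)^{d(x\vee z)+1}.$$
Given $m$ and $\lambda_x$, the signs $\sigma_z\zeta_z$ with $z\neq x$ are independent and have means $(-1)^{a_z}/4$. So for some $g\in(0,1)$ the posterior law of $\lambda_x$ is proportional to
$$(1+m_x\sigma_x)(1+\sigma_x\alpha_x/2)\big(1+g\,s\,\beta_x\alpha_x^h(-1)^{L_x}\big).$$
Exactly one state maximizes all three factors. It has $\sigma_x=\alpha_x=(-1)^{a_x}$ and the stated $\beta_x$. ∎

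### II.3. Surprises

The *run* of a program on a given observation is the list of its reads and of its writes at leaves, numbered as steps $1,\dots,n$. A run of length $n$ contains at least $n-v$ reads.

A step *visits* the point which it reads or writes. A set is *covered* in the interval $(t,t']$ if each of its points is visited by a step of that interval. We denote by $\tau(x)$ the step which writes the leaf $x$.

Regard the $L_x$ as linear forms in the variables $a_z$. A leaf $x$ with $\tau(x)>t$ is a *surprise from $t$* if $L_x$ is not a linear combination of

— the variables $a_z$ with $z$ visited in $(t,\tau(x)]$, and

— the forms $L_{x'}$ with $t<\tau(x')<\tau(x)$.

The run is *$r$-bounded* if for every $t\ge0$ there are at most $r$ surprises from $t$.

An answer which is not a surprise must be preceded by many visits:

**Lemma 3.** *Let $x$ be the first leaf of $BE(w)$ written after $t$, and suppose that it is not a surprise from $t$.*

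*(i) In Field I, $BE(y)$ is covered in $(t,\tau(x)]$ for all $y\in P(w)$ except at most one.*

*(ii) In either field on the quadtree, if $w$ has height at least 2, then the subtrees of at least three of its sixteen grandchildren are covered in $(t,\tau(x)]$.*

**Proof.** Let $U$ be the set of points of $BE(w)$ not visited in $(t,\tau(x)]$. Then $x\notin U$. A leaf $x'$ written strictly between $t$ and $\tau(x)$ lies outside $BE(w)$, so $\kappa(x',\cdot)$ is constant on $U$. Comparing coefficients in the linear combination which gives $L_x$, we see that $\kappa(x,\cdot)$ is constant on $U$.

(i) As $1\le i+j<1/\theta$, the value of $\kappa(x,z)$ determines $x\vee z$ and the part of it which contains $z$. Thus $U$ lies within a single part of $w$.

(ii) Let $w\succ w'\succ w''\ge x$. In both fields, the values of $\kappa(x,\cdot)$ on $BE(w)-BE(w')$ differ from its values on $BE(w')-BE(w'')$. One of these two sets is therefore covered. Each contains the subtrees of three grandchildren of $w$. ∎

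Next we show that the memory limits the number of surprises. For real programs we count dimensions, in the manner of [1].

**Proposition 4.** *If a real program with $M$ registers smooths Field I, then on a non-void open set of observations its run is $(M+1)$-bounded and reads every point.*

**Proof.** Fix $s=1$. The execution paths divide $(-1,1)^V$ into finitely many semialgebraic sets, one of which contains a non-void open set. On that open set the register contents are rational functions of $m$. Every point $z$ is read, since $f_z$ is strictly increasing in $m_z$.

Take differentials at a point of this set. Given $t$, let $W$ be spanned by $dZ$ and the differentials of the registers just after step $t$. Then $\dim W\le M+1$.

Let $\tau(x)>t$. By (4), $L_x$ is a rational function of these registers, of $Z$, and of the $m_z$ visited in $(t,\tau(x)]$. Since $L_x$ is linear, the chain rule expresses it as some $\omega_x\in W$ plus a combination of the visited variables. If $\omega_x$ is a combination of the $\omega_{x'}$ with $t<\tau(x')<\tau(x)$, then $x$ is not a surprise. The vectors $\omega_x$ of the surprises are therefore linearly independent. ∎

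For bit programs on the quadtree we consider two tasks:

(A) in Field I, write the posterior probabilities of the states of every leaf, each within $v^{-8}$;

(B) in Field II, write the most probable state of every leaf.

**Proposition 5.** *Let $v$ be large enough, and let $r=\lceil M+12\log v\rceil$. Run a bit program with $M$ bits for task (A) or (B) on observations drawn from the field. The probability that it succeeds with at most $v^2$ reads, and with a run which is not $r$-bounded, is at most $1/v$.*

**Proof.** Fix the random string. We first show that a correct answer at $x$, together with $m_x$ and a *key* common to all leaves, determines $L_x$.

In task (B) the key is $s$, by Lemma 2. In task (A) it is $(s,Q)$. Here $\theta=1/125$ and $\theta^{-2h}\le v^7$. As $Q$ is an integer multiple of $\theta^{2h+1}/4$, there are at most $v^8$ keys. Moreover $\theta^{h+1}L_x$ is an integer multiple of $\theta^{2h+1}/2$. By (4), for a given key and a given $m_x$, distinct values of $L_x$ give values of $f_x$ at distance at least $10^{-3}v^{-7}$. The answer gives $f_x$ within $8v^{-8}$, which suffices.

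Now fix a key, an action number and a memory content, and start the program from there, for at most $2v^2$ actions. We obtain a decision tree which queries variables $a_z$ and asserts values of forms $L_x$. (It queries $a_x$ just before asserting $L_x$.) Each variable has two admissible values.

Consider a node of this tree at which the preceding queries and assertions define a non-void affine subspace of dimension $D$. We claim that at most $2^{D-j}$ admissible points of this subspace lead to true assertions only and to at least $j$ further surprises.

For $j=0$ this holds because some $D$ coordinates determine the others (compare [16]). For $j>0$ we use induction from the terminal nodes, where the count is zero.

— A query or assertion about a form which is constant on the subspace either changes nothing or is false throughout. Such an assertion is not a surprise.

— Any other query gives two subspaces of dimension $D-1$, with the same $j$.

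— Any other assertion is a surprise, and lowers both $D$ and $j$ by one.

This proves the claim. So a proportion at most $2^{-r}$ of the vectors $m$ give true assertions and $r$ surprises. Since $m$ is uniform, a union bound gives the probability at most $v^8\cdot2v^2\cdot2^M\cdot2^{-r}\le1/v$. ∎

## III. The tradeoff between reads and memory

### III.1. Arbitrary bottom-up trees

For each point which is not a leaf, choose a predecessor of largest size and call it *heavy*, as in [18]. All other points, including the root, are *light*. From each light point a *heavy path* descends to a leaf. A light point other than the root has at most half the size of its successor.

Given a real number $K\ge2$, the *class* of $x$ is $\lfloor\log_K|x|\rfloor$. We define
$$\Phi_K(V)=\sum_{x\in V}\big(\text{number of distinct classes among the light points }w\ge x\big).$$
A chain has $\Phi_K=v$. A heavy path carrying subtrees of fewer than $K$ points has $\Phi_K\le2v$. For the quadtree, $\Phi_K$ has order $v(1+\log v/\log K)$.

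**Theorem 6.** *For every bottom-up tree $V$ and every $M\ge2$, a real program with $M$ registers which smooths Field I makes at least $\Phi_M(V)/21$ reads on a non-void open set of observations.*

**Proof.** Take the run given by Proposition 4, and use classes with $K=M$. Let $t(y)$ be the first step which writes a leaf of $BE(y)$. Let $N(y)$ be the number of visits to $BE(y)$ after that step. Put
$$\Phi(y)=\sum_k\Big|\bigcup\{BE(w)\mid w\le y,\ w\text{ light of class }k\}\Big|.$$
At the root this is $\Phi_M(V)$. We show by induction on $|y|$ that
$$\Phi(y)\le7\big(|y|+N(y)\big).\tag{5}$$

Mark the paths from $y$ to the leaf written at $t(y)$ and to the surprises from $t(y)$ which lie in $BE(y)$. There are at most $M+2\le M^2$ paths. The unmarked points of $BE(y)$ form disjoint subtrees, whose leaves are written after $t(y)$ and are not surprises from $t(y)$.

Call an unmarked point $w$ *ready* if $BE(w)$ is covered in $(t(y),t(w)]$. Let $y_1,y_2,\dots$ be the maximal ready points. Counting the visits to $BE(y_i)$ up to $t(y_i)$ and after it, we get
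$$N(y)\ge\sum_i\big(|y_i|+N(y_i)\big).\tag{6}$$

We now bound the contribution to $\Phi(y)$ of the light points outside the subtrees $BE(y_i)$.

1) *Marked points.* Among the marked light points of class $k$, at most $M^2$ are maximal. They contribute at most $\min(|y|,M^{k+3})$. If $y$ has class $k_0$, the classes $k_0$, $k_0-1$ and $k_0-2$ give at most $3|y|$. The lower classes give at most $2M^{k_0}\le2|y|$.

2) *Unmarked points.* By Lemma 3(i), an unmarked point has at most one predecessor which is not ready. So in each maximal unmarked subtree $BE(x)$, the points outside the $BE(y_i)$ lie on one descending path. The sizes of the light points on this path sum to at most $2|x|$. All these paths together give at most $2|y|$.

Hence $\Phi(y)\le7|y|+\sum_i\Phi(y_i)$, and (5) follows from (6) and the induction hypothesis.

If the program makes $R$ reads, then $R\ge v$ and the run has length at most $R+v$. At the root, (5) gives $\Phi_M(V)\le7(R+2v)\le21R$. ∎

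To attain this bound we combine checkpoints at light points with inversion along heavy paths. Singular matrices are handled by the next lemma, a linear analogue of the way in which a two-way automaton retraces a deterministic computation [11].

**Lemma 7.** *Let $T_1,\dots,T_\ell$ be $c\times c$ matrices, supplied on request, and put $\Pi_i=T_i\cdots T_1$. One can list $\Pi_\ell,\dots,\Pi_0$ in this order with $O(1)$ registers, $O(\ell+1)$ operations and $O(1)$ requests for each matrix. The constants depend only on $c$.*

**Proof.** Compute $\Pi_\ell$ and its rank $\rho$. We use induction on $c-\rho$. If $\rho=c$, then $\Pi_{i-1}=T_i^{-1}\Pi_i$.

Let $\rho<c$. Every product of consecutive matrices has rank at least $\rho$. Going down from $\ell$, cut the indices into blocks $[j,i]$, each as short as possible subject to $T_i\cdots T_j$ having rank $\rho$. There remains an initial segment, possibly void, whose product has larger rank. The blocks are found as they are needed, and only two are held at a time.

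Suppose that $\Pi_i$ is known for a block $[j,i]$ with product $A$. If no block lies below it, $\Pi_{j-1}$ is the product of the initial segment. Otherwise let $A'$ be the product of the next block. Then $\Pi_{j-1}$ and $A'$ have the same image, of dimension $\rho$. The map $A$ is injective on that image, because $A\Pi_{j-1}=\Pi_i$ has rank $\rho$. So we solve $AA'X=\Pi_i$ and obtain $\Pi_{j-1}=A'X$.

The product $T_i\cdots T_{j+1}$ has rank larger than $\rho$. By induction we can list $T_k\cdots T_{j+1}$ for $k=i,\dots,j$, and we multiply each on the right by $T_j\Pi_{j-1}$. The initial segment is also treated by induction. Each of the at most $c+1$ levels of recursion requests each matrix a bounded number of times. ∎

**Theorem 8.** *Fix $c$ and $u$. If $v$ is large enough and $M\ge\log^2v$, every field on $V$ can be smoothed with $M$ real registers and $O(\Phi_M(V))$ reads and operations.*

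**Proof.** A *forward pass* computes $\mathcal F(y)$ by (1), climbing the path of heavy predecessors below $y$ and treating light predecessors recursively. It takes $O(|y|)$ operations and $O(\log v)$ registers.

Use classes with $K=M^{1/3}$. We describe a procedure which receives a light point $y$, of class $k$ say, together with $\mathcal B(y)$, and writes all answers in $BE(y)$.

There are fewer than $K$ light points of class $k$ in $BE(y)$. Indeed, the lowest points of class $k$ on their heavy paths have disjoint subtrees, each of size at least $K^k$. We store $\mathcal F$ at these light points during one forward pass. We then treat their heavy paths, in order of increasing depth of the top point.

On such a path $x_\ell\succ\dots\succ x_0$, equation (1) reads $\mathcal F(x_i)=T_i\mathcal F(x_{i-1})$. The matrix $T_i$ depends on $\xi_{x_i}$ and on $\mathcal F$ at the light predecessors of $x_i$. Those of class $k$ are stored, and for the others we make a forward pass at each request.

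Lemma 7 lists the vectors $\mathcal F(x_i)$ from the top down. As they appear, we write the answer at $x_i$ and compute $\mathcal B$ at its predecessors by (2). At a light predecessor of class $k$ we store this value. At a light predecessor of lower class we call the procedure recursively.

Apart from its recursive calls, the procedure takes $O(|y|)$ operations. It keeps $O(K)$ registers during a recursive call. The calls whose subtrees contain a given point are made at light points of distinct classes, so the total cost is $O(\Phi_K(V))$.

Each class for $M$ consists of three classes for $K$, whence $\Phi_K\le3\Phi_M$. The number of registers is $O(K\log v)$, which is at most $M$ for large $v$. ∎

### III.2. Quadtrees

On the quadtree we can reach logarithmic memory and find the leading constant. The additional idea is that the surprises pending at different scales all count against the same bound $r$.

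Fix an $r$-bounded run, for either field, which writes every leaf. To a leaf $x$ we associate a *descent* $y_0>y_1>\dots>y_p\ge x$ and times $t_0<\dots<t_p\le\tau(x)$. We start with the root and $t_0=0$. As long as $y_{i-1}\ne x$ and $t_{i-1}<\tau(x)$, we continue as follows:

— $y_i$ is the highest point with $x\le y_i<y_{i-1}$ whose subtree is covered in $(t_{i-1},\tau(x)]$ (the point $x$ itself qualifies);

— $t_i$ is the first step such that $BE(y_i)$ is covered in $(t_{i-1},t_i]$.

The points of a descent determine its times. As $y_p=x$ or $t_p=\tau(x)$, distinct leaves have distinct descents. We write $p(x)$ for the length $p$.

Let $k_i(x)$ be the number of surprises from $\tau(x)$ in $BE(y_{i-1})-BE(y_i)$. These sets are disjoint, so
$$\sum_ik_i(x)\le r.\tag{7}$$

Fix an initial sequence $y_0,\dots,y_{i-1}$. A point $y$ is a *continuation* of it if the descent of some leaf $x$ begins with $y_0,\dots,y_{i-1},y$. Let $k(y)$ be the least value of $k_i(x)$ among these leaves. We put $\varepsilon=1/28$, so that $13\le16^{1-2\varepsilon}$.

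**Lemma 9.** *For integers $K,j\ge1$, the number of continuations $y$ at distance $j$ from $y_{i-1}$ with $k(y)<K$ is at most*
$$\min\big(4^j,\ 68\,K^{2\varepsilon}4^{(1-2\varepsilon)j}\big).$$

**Proof.** Let $X$ be the set of leaves $x$ whose descent properly extends the given sequence and which have $k_i(x)<K$. We may assume that $X$ is non-void. Let $x^*$ be its first written element, and put $t=\tau(x^*)$ and $y^*=y_i(x^*)$. Note that $t>t_{i-1}$.

Mark the paths from $y_{i-1}$ to $y^*$ and to the surprises from $t$ in $BE(y_{i-1})-BE(y^*)$. There are at most $K$ paths. Call $w\le y_{i-1}$ *open* if $w>y_i(x)$ for some $x\in X$. We claim that an unmarked open point $w$ has at most 13 open grandchildren.

We cannot have $w\le y^*$. Otherwise $BE(w)$ would be covered in $(t_{i-1},t]$, against the maximality of $y_i(x)$. As $w$ is unmarked, $BE(w)$ is therefore disjoint from $BE(y^*)$ and contains no surprise from $t$. The leaves of $X$ in $BE(w)$ are written after $t$, and there is at least one.

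If $w$ has grandchildren, Lemma 3(ii) gives three whose subtrees are covered after $t$ by the time any of these leaves is written. If $x\in X$ lies in the subtree of such a grandchild $w''$, then $y_i(x)\ge w''$. Hence $w''$ is not open, and the claim follows.

Let $N_j$ be the number of open points at distance $j$ from $y_{i-1}$. We have $N_j\le4^j$ and $N_{j+2}\le13N_j+3K$, that is,
$$N_{j+2}+K/4\le13\,(N_j+K/4).$$
If $4^j\ge K$, let $j_0$ be the least non-negative integer with the parity of $j$ such that $4^{j_0}\ge K$. Then $4^{j_0}<16K$, and
$$N_j\le17K\cdot13^{(j-j_0)/2}\le17K\,(4^j/K)^{1-2\varepsilon}.$$
If $4^j<K$, the final bound follows from $N_j\le4^j$. Each continuation to be counted has an open successor, so their number is at most $4N_{j-1}$. ∎

**Proposition 10.** *There is an absolute constant $\gamma>0$ such that, as $h\to\infty$, every $r$-bounded run which writes all leaves has length at least*
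$$(\gamma-o(1))\,\frac{2hv}{\log(2+r/h)}-v.$$
*Any fixed $\gamma<1$ can be taken if $r/h$ exceeds a constant depending on $\gamma$.*

**Proof.** Fix $\delta\in(0,1)$. Give a continuation $y$ at distance $j$ the weight
$$4^{-(1-\varepsilon)j}\,(k(y)+1)^{-\varepsilon(1+\delta)}.$$
By Lemma 9, the continuations of a given sequence with $K/2<k(y)+1\le K$ have total weight at most
$$(K/2)^{-\varepsilon(1+\delta)}\sum_j\min\big(4^{\varepsilon j},\,68K^{2\varepsilon}4^{-\varepsilon j}\big)=O(K^{-\varepsilon\delta}).$$
Summing over $K=1,2,4,\dots$, we find that all its continuations have total weight at most $D^\varepsilon$, for some $D\ge1$ depending only on $\delta$.

Weight a descent by the product of the weights of its continuations. The descents of length $p$ then have total weight at most $D^{\varepsilon p}$. By (7) and the inequality of arithmetic and geometric means, each has weight at least
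$$4^{-(1-\varepsilon)h}(1+r/p)^{-\varepsilon(1+\delta)p}.$$
The proportion of leaves with $p(x)=p$ is therefore at most
$$\Big(D^p\,(1+r/p)^{(1+\delta)p}\,4^{-h}\Big)^{\varepsilon},\tag{8}$$
an increasing function of $p$.

Put $\ell=\log(2+r/h)\ge1$ and $q=2\gamma h/\ell$, with $0<\gamma<1$. Then $1+r/q\le2^\ell\ell/\gamma$. Suppose that
$$\gamma\Big[(1+\delta)\Big(1+\frac{\log(\ell/\gamma)}{\ell}\Big)+\frac{\log D}{\ell}\Big]\le1-\delta.\tag{9}$$
Then (8) is at most $4^{-\varepsilon\delta h}$ for every $p\le q$. As $q\le2h$, the mean $\bar p$ of $p(x)$ over the leaves is at least $(1-o(1))q$.

With $\delta=\frac12$, a small absolute $\gamma$ satisfies (9) for all $\ell\ge1$. Any fixed $\gamma<1$ satisfies it if we choose first $\delta$ small and then $\ell$ large.

Finally, let $z$ have height $g$ and let $x\le z$ be a leaf. At most $g$ points of the descent of $x$ lie strictly below $z$. For every other $i\ge1$, the point $z$ is visited in $(t_{i-1},t_i]$. So $z$ is visited at least $p(x)-g$ times. Averaging over $x\le z$ and summing over $z$, we find that the run has length at least
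$$\sum_{g=0}^h4^{h-g}(\bar p-g)\ge v\bar p-v.\qquad∎$$

**Theorem 11.** *There is an absolute constant $\gamma>0$ such that the following holds on all large enough quadtrees, with $G=G(v,M)$.*

*(i) A real program with $M$ registers which smooths Field I makes at least $\max(v,\gamma G-2v)$ reads on a non-void open set of observations.*

*(ii) On observations drawn from the field, a bit program with $M$ bits has probability at most $1/v$ of completing task (A) with fewer than $\gamma G-2v$ reads. The same holds for task (B).*

*Any fixed $\gamma<1$ can be taken once $v$ and $M/\log v$ are large enough.*

**Proof.** Apply Propositions 4, 5 and 10 with $r=\lceil M+12\log v\rceil$, noting that $G\le v^2$. We have $2h=\log v-O(1)$ and
$$\log(2+r/h)=\log(2+M/\log v)+O(1).$$
A run of length $n$ has at least $n-v$ reads. The statements follow after adjusting $\gamma$. ∎

Ordinary checkpointing [4,9] attains this bound.

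**Proposition 12.** *For every integer $j\ge1$, each of the following can be done on the quadtree with at most $v(1+h/j)$ reads: smoothing any field with a fixed number of states, with $O(4^j\log v)$ real registers; task (A), with $O(4^j\log^2v)$ bits; task (B), with $O(4^j\log v)$ bits.*

**Proof.** Given $\mathcal B(y)$, make one forward pass over $BE(y)$, storing $\xi$ and $\mathcal F$ at the points within distance $j$ of $y$. Compute $\mathcal B$ at these points, write the answers at distance less than $j$, and recurse at distance $j$. Each point is read at most $1+h/j$ times, and $O(4^jh)$ numbers are held.

For task (A), use floating-point numbers with $O(\log v)$ bits. Equations (1) and (2) contain no subtraction, and each point contributes a bounded number of rounding factors to any term. The relative error is thus $O(v)$ rounding units, which can be made smaller than $v^{-9}$.

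For task (B), replace $\mathcal F(y)$ by the parity $\sum_{z\le y}a_z$, and $\mathcal B(y)$ by the sum of these parities over all $w>y$. At a leaf $x$ this sum is $ha_x+L_x$, and Lemma 2 gives the answer. ∎

Take the largest $j$ which the memory allows, and let $C$ be a large enough constant. For real programs and for task (B), we get $O(G)$ reads when $C\log v\le M\le v$. We get $(1+o(1))G$ reads when $M/\log v\to\infty$ and $M=v^{o(1)}$. For task (A) the same asymptotic value is reached when $\log M/\log\log v\to\infty$ and $M=v^{o(1)}$.

We close with two remarks on the scope of these results. First, the lower bounds concern particular fields. They bind every general smoothing method, but a given field may be easier. The decisions in task (B) are won by very small margins, and task (A) asks for $O(\log v)$ correct digits. We make no claim about approximation within a fixed error, nor about the different problem of limiting the size of each message [14].

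Second, Theorem 6 holds for all $M\ge2$, but we have matched it on every tree only for $M\ge\log^2v$. At $M=C\log v$, Theorem 11 exceeds it on the quadtree by a factor of order $\log\log v$. A description valid for all trees at logarithmic memory will therefore need a finer quantity than $\Phi_M$.
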